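# Exactly How Bad is Top-$K$ Recommendation under Competing Content Creators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Li, Nekipelov, Wang and Xu (2023) bounded the Price of Anarchy of a game in which content creators compete for user engagement under top-$K$ recommendation. Their bound requires Gumbel noise in user decisions, and their lower bound approaches it only when the noise is small. They asked what happens under other noise, in particular Gaussian noise.

We determine the exact worst-case Price of Anarchy for every $K\ge2$, every number of creators $n>K$, and every noise distribution on the real line with a log-concave reversed hazard rate. This covers Gumbel, Gaussian and logistic noise of any scale. Under Gumbel noise, the earlier constant is optimal up to an explicit threshold, and ours is strictly smaller beyond it. Under Gaussian noise, the Price of Anarchy is always below $2$, and its worst case is $1+(\log 2+o(1))/(2\log K)$ for every fixed variance. For arbitrary zero-mean noise with a density we prove a bound of $2$, and show that the loss vanishes as $K$ grows if and only if the noise is unbounded above.

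## 1. Introduction

> *"Buyers are confronted everywhere with an excessive sameness."*
>
> — Harold Hotelling, *Stability in Competition*, 1929.

A recommender system (RS) chooses among the items that creators supply, and creators decide what to supply in view of how the RS rewards them. A platform can therefore show each user her $K$ most relevant items and still serve her poorly, because nobody has a reason to produce what she would like best.

Yao et al. (2023a) introduced the *competing content creation game* to quantify this loss. Users choose from their top-$K$ lists according to a Random Utility (RU) model with Gumbel noise of scale $\beta$, and a creator earns the utility of the users who choose her item. The main theorem of that paper bounds the Price of Anarchy (PoA) over coarse correlated equilibria:

$$
PoA(\mathcal G)<1+\frac1{c(\beta,K)},\qquad c(\beta,K)=\frac{(b+1)\log(b+K)}{(b+K)\log(1+b/K)},\qquad b=e^{1/\beta}-1. \tag{1}
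$$

The accompanying lower bound is $\frac{n-1}{n}+\frac1{1+5\beta\log K}$, and it requires $K\le e^{1/(5\beta)}$. For a fixed noise level it thus says nothing about long lists. Whether a guarantee like (1) holds under other noise is part of their Open Question 1.

In this work we find the exact worst case. Let $M_0$ be a user's utility from $K$ irrelevant items, and let $U$ be what one perfectly relevant item earns against $K-1$ irrelevant ones. The ratio $\tau=M_0/U$ is the number of perfect matches per user that creators can leave unproduced without any of them wanting to switch. We prove that the worst-case PoA is the factor by which $\tau$ perfect matches would raise a user's utility. The bound (1) amounts to valuing each of these matches as highly as the first. It is therefore optimal when $\tau\le1$ and loose when $\tau>1$. For long lists it overstates $PoA-1$ by a factor that can approach $1/\log 2$.

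We keep the original assumptions on the platform and the creators, and weaken the assumption on users. Without Gumbel noise the utilities generally have no closed form, so our proof compares lists through monotonicity properties of the noise. The upper bound extends to no-regret learning, while the lower bound already holds for strict pure Nash equilibria with $K+1$ creators.

## 2. Related Work

Game-theoretic models of an RS with strategic creators go back to Ben-Porat and Tennenholtz (2017, 2018). Hron et al. (2022) and Jagadeesan et al. (2022) studied equilibria under exposure rewards. Acharya et al. (2024) studied engagement rewards, and Xu et al. (2024) studied proportionally shared payoffs.

The closest work is Yao et al. (2023a), whose model we use. To our knowledge, their two bounds are the best previously known for it. Yao et al. (2023b) proved a welfare loss of about $1/(K+1)$ for a broad class of rewards, with welfare measured differently, as a position-weighted sum of relevance scores. That paper and Yao et al. (2024) go on to redesign the platform's mechanism. Tight bounds of $2$ are known for related games of content generation (Raghavan, 2024) and of hiring from noisy rankings (Kleinberg et al., 2026).

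Our analysis follows the smoothness method of Roughgarden (2015), which sums the players' deviations to an optimal profile. Comparing a player's utility with her marginal contribution is due to Vetta (2002), and Yao et al. (2023a) found the sharp comparison for Gumbel noise. Our Lemma 1 extends theirs. Nadav and Roughgarden (2010) and Chandan et al. (2019) express tight PoA bounds as optimization problems, whereas our task is to find the optimum explicitly for this game. Our lower bound refines the trend-versus-niche instances of Yao et al. (2023a,b) by letting a user like several niches.

Finally, the sign-change argument that we use repeatedly is classical (Karlin, 1968). Lemma 2 is in the spirit of comparisons between order statistics of heterogeneous samples in reliability theory (Kochar and Torrado, 2015; Yu, 2016).

## 3. A Model of Content Creator Competition

A game $\mathcal G=(\{\mathcal S_i\}_{i=1}^n,\mathcal X,\sigma,F,K)$ has the following components.

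1. **Users and creators.** There are $m$ users $x_1,\dots,x_m$ and $n$ creators. Creator $i$ picks an action $s_i\in\mathcal S_i$, and $s=(s_1,\dots,s_n)$ is the profile.
2. **Relevance.** Action $s_i$ has relevance $\sigma(s_i,x_j)\in[0,1]$ to user $j$.
3. **Recommendation policy.** User $j$ is shown the set $\mathcal T_j(s)$ of the $K$ most relevant creators, with ties broken uniformly at random.
4. **User choice.** She picks the $i\in\mathcal T_j(s)$ that maximizes $\sigma(s_i,x_j)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d. with distribution function $F$, density $f$ and mean zero. Her utility $\pi_j(s)$ is the expectation of this maximum.
5. **Creator utility.** Creator $i$ earns $u_i=\sum_j u_{ij}$, where
$$u_{ij}(s)=\mathbb E\big[(\sigma(s_i,x_j)+\varepsilon_i)\,\mathbb I[j\text{ picks }i]\big].$$
6. **Social welfare.** $W(s)=\sum_j\pi_j(s)=\sum_iu_i(s)$.

Zero-mean Gumbel noise gives the game of Yao et al. (2023a). We assume $n\ge K\ge2$ throughout. If $K=1$ or there is no noise, their results already identify $2$ as the tight constant.

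**Definition 1.** A distribution $\alpha$ over profiles is a *coarse correlated equilibrium* (CCE) if $\mathbb E_\alpha[u_i(s)]\ge\mathbb E_\alpha[u_i(s_i',s_{-i})]$ for all $i$ and $s_i'\in\mathcal S_i$.

**Definition 2.** The noise is *regular* if $f>0$ on $\mathbb R$ and the reversed hazard rate $h=f/F$ is log-concave.

Regularity does not depend on location or scale. It holds for the three standard RU models:

- For Gumbel noise, $\log h$ is linear.
- For standard logistic noise, $\log h(t)=-\log(1+e^t)$.
- For standard Gaussian noise, $(\log h)''(t)=-1+th(t)+h(t)^2=-\mathrm{Var}(\varepsilon\mid\varepsilon\le t)$.

## 4. The Price of Anarchy Analysis

**Definition 3.** The price of anarchy of $\mathcal G$ is
$$PoA(\mathcal G)=\frac{\sup_sW(s)}{\inf_{\alpha\in CCE(\mathcal G)}\mathbb E_\alpha[W(s)]}.$$

### 4.1 Exactly Matching PoA Upper and Lower Bounds

For $k=0,\dots,K$, define

$$
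M_k=\mathbb E\Big[\max_{l\le K}\big(\mathbb I[l\le k]+\varepsilon_l\big)\Big],\qquad 
U=\mathbb E\Big[(1+\varepsilon_1)\,\mathbb I\big[1+\varepsilon_1>\max_{2\le l\le K}\varepsilon_l\big]\Big].
$$

Thus $M_k$ is the value of a list with $k$ perfect matches and $K-k$ irrelevant items. We have $M_0>0$, and Lemma 1 below gives $U\ge M_1-M_0>0$. Let $M(x)$ be the piecewise linear interpolation of the $M_k$, with $M(x)=M_K$ for $x\ge K$. Set

$$
\tau=\frac{M_0}{U},\qquad P(F,K)=\frac{M(\tau)}{M_0},\qquad \lambda=\frac{U}{M_1-M_0}.
$$

**Theorem 1.** *Every competing content creation game with regular noise satisfies*
$$PoA(\mathcal G)\le P(F,K).$$
*Moreover $P(F,K)\le 1+1/\lambda<2$, and $P(F,K)=1+1/\lambda$ if and only if $\tau\le1$.*

The proof is in Appendix A. Our second result, proved in Appendix C, shows that the constant cannot be lowered. It does not need regularity.

**Theorem 2.** *For every $F$, $n>K\ge2$ and $\delta>0$, there is a finite game with $n$ creators sharing one action set, and a strict pure Nash equilibrium $s$ of it, such that*
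$$\frac{\max_{s'}W(s')}{W(s)}>P(F,K)-\delta .$$

Hence, for regular noise and each fixed $n>K$, we have $\sup_{\mathcal G}PoA(\mathcal G)=P(F,K)$. The supremum is the same for pure Nash, mixed Nash, correlated and coarse correlated equilibria.

### 4.2 Implications of the PoA Bounds

The three corollaries below are proved in Appendix B.

**The exact constant under Gumbel noise.** In the original model, $P$ has a closed form.

**Corollary 1.** *For Gumbel noise of scale $\beta>0$, let $b=e^{1/\beta}-1$. Then*
$$
\tau=\frac{(K+b)\log K}{(b+1)\log(K+b)},\qquad 
P(F,K)=\frac{(1-\theta)\log(K+kb)+\theta\log(K+(k+1)b)}{\log K},
$$
*where $k=\lfloor\tau\rfloor$ and $\theta=\tau-k$. This equals $1+1/c(\beta,K)$ if $\tau\le1$ and is strictly smaller if $\tau>1$.*

For each fixed $\beta$, $\tau$ grows linearly in $K$. So (1) is the optimal constant for only finitely many list lengths.

**The value of long lists.** The exact formula also gives the leading constant in the $1/\log K$ rate.

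**Corollary 2.** *Fix $\beta>0$ and let $K\to\infty$. Then*
$$
(P(F,K)-1)\log K\longrightarrow
\begin{cases}\log(2-e^{-1/\beta})&\text{for Gumbel noise of scale }\beta,\\[2pt] \tfrac12\log2&\text{for Gaussian noise of variance }\beta^2.\end{cases}
$$

The corresponding limit for (1) is $1-e^{-1/\beta}$. Under Gaussian noise, the leading term does not depend on the noise level at all.

**Welfare under learning creators.** Suppose the game is repeated $T$ times, with profile distribution $\alpha^t$ in round $t$. Creator $i$ has regret at most $R$ if $\sum_t\mathbb E_{\alpha^t}[u_i(s_i',s_{-i})-u_i(s)]\le R$ for all $s_i'$. We obtain the following bound on the price of total anarchy (Blum et al., 2008).

**Corollary 3.** *If the noise is regular and every creator has regret at most $R\ge0$, then, with $P=P(F,K)$,*
$$
\frac{\sup_sW(s)}{\frac1T\sum_t\mathbb E_{\alpha^t}[W(s)]}\le P+(P-1)\frac{nR}{mM_0T}.
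$$

**The role of the noise distribution.** Without regularity a constant guarantee remains, but the exact formula can fail. Appendix D proves the following.

**Proposition 1.** *Let the noise have mean zero and an arbitrary density.*

1. *Every game satisfies $PoA(\mathcal G)\le\min\{2,\,1+1/M_0\}$.*
2. *For fixed $F$, $\sup_{\mathcal G}PoA(\mathcal G)\to1$ as $K\to\infty$ if and only if the noise is unbounded above.*
3. *For some $F$, there is a game with $K=2$ and $PoA(\mathcal G)>P(F,2)$.*

### 4.3 Proof Highlights of Theorem 1

For a list of scores $z\in\mathbb R^K$, let $V(z)=\mathbb E[\max_l(z_l+\varepsilon_l)]$. The function $V$ is symmetric and nondecreasing, and adding a constant to all scores adds that constant to $V$.

Consider an item of relevance $a$ shown beside $K-1$ rivals with scores $y$. Put $H_y(t)=\prod_lF(t-y_l)$. The item's earnings, and its contribution relative to an irrelevant item, are

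$$
U_y(a)=\int t f(t-a)H_y(t)\,dt,\qquad G_y(a)=V(a,y)-V(0,y).
$$

The subscript $0$ stands for $y=(0,\dots,0)$, so $U_0(1)=U$ and $G_0(1)=M_1-M_0$.

The first lemma says that, relative to its contribution, an item earns least when it is a perfect match among irrelevant rivals.

**Lemma 1 (Earnings and Contribution).** *Let $y\ge0$ and $a\in[0,1]$.*

*(a) For any noise, $U_y(a)\ge G_y(a)\ge0$.*

*(b) For regular noise, $\lambda>1$ and $U_y(a)\ge\lambda G_y(a)$.*

The second lemma lets us replace a user's equilibrium list by a flat list of the same value.

**Lemma 2 (Flattening).** *Let the noise be regular. Let $v_1\ge\dots\ge v_K$, $y=(v_1,\dots,v_{K-1})$ and $\bar v=V(v)-M_0$. Then $\bar v\ge v_K$, and for all $a\ge\bar v$,*
$$V(a,y)-V(v)\ge G_0(a-\bar v).$$

The third lemma captures diminishing returns. Submodularity, which underlies (1), bounds a joint contribution by the sum of the individual ones. We bound it by a concave function of that sum.

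**Lemma 3 (Concave Aggregation).** *For regular noise, the increments $M_{k+1}-M_k$ are positive and strictly decreasing. For all $z\in[0,1]^K$,*
$$V(z)\le M\Big(\sum_{l}\frac{G_0(z_l)}{G_0(1)}\Big).$$

Together the lemmas show that a user's gain from any alternative profile is at most $M(D/U)-M_0$. Here $D$ is the total that creators would earn from her by deviating to that profile one at a time. The equilibrium condition bounds the average of $D$, and Jensen's inequality finishes the proof.

## 5. Numerical Comparison

Table 1 evaluates (1) and Corollary 1. None of these parameter pairs lies in the range of the earlier lower bound.

| $\beta$ | $K$ | $\tau$ | Upper bound (1) | Exact worst case |
|---|---|---|---|---|
| 0.5 | 2 | 0.37 | 1.77 | 1.77 |
| 0.5 | 10 | 1.83 | 1.39 | 1.33 |
| 0.5 | 100 | 14.2 | 1.19 | 1.14 |
| 1 | 5 | 2.09 | 1.38 | 1.34 |
| 1 | 10 | 4.03 | 1.28 | 1.23 |
| 1 | 100 | 37.3 | 1.14 | 1.11 |

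*Table 1: PoA under Gumbel noise.*

## 6. Conclusion and Future Work

We have determined the worst-case welfare of top-$K$ recommendation with engagement rewards for a class of RU models that includes logit and probit. This closes the gap between the bounds of Yao et al. (2023a) and answers their question about Gaussian noise. Two questions remain.

**Open Question 1:** Does Theorem 1 hold for every log-concave density? Uniform and Laplace noise are not regular, while our counterexample in Proposition 1 is bimodal.

**Open Question 2:** What is the exact PoA when $n=K$? Theorem 1 still applies, but our lower bound relies on a creator being left off some lists.

## References

- K. Acharya, V. Vangala, J. Wang, J. Ziani. Producers equilibria and dynamics in engagement-driven recommender systems. arXiv:2401.16641, 2024.
- O. Ben-Porat, M. Tennenholtz. Shapley facility location games. *WINE*, 2017.
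- O. Ben-Porat, M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*, 2018.
- A. Blum, M. Hajiaghayi, K. Ligett, A. Roth. Regret minimization and the price of total anarchy. *STOC*, 2008.
- R. Chandan, D. Paccagnan, J. R. Marden. When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy. *CDC*, 2019.
- H. Hotelling. Stability in competition. *Economic Journal*, 39, 1929.
- J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus, S. Dean. Modeling content creator incentives on algorithm-curated platforms. arXiv:2206.13102, 2022.
- M. Jagadeesan, N. Garg, J. Steinhardt. Supply-side equilibria in recommender systems. arXiv preprint, 2022.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- R. Kleinberg, E. Sinanaj, É. Tardos. Price of anarchy of algorithmic monoculture. arXiv:2604.00444, 2026.
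- S. C. Kochar, N. Torrado. On stochastic comparisons of largest order statistics in the scale model. arXiv:1506.03258, 2015.
- U. Nadav, T. Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. *WINE*, 2010.
- M. Raghavan. Competition and diversity in generative AI. arXiv:2412.08610, 2024.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.
- A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.
- R. Xu, H. Wang, X. Zhang, B. Li, P. Cui. PPA-Game: Characterizing and learning competitive dynamics among online content creators. arXiv:2403.15524, 2024.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. How bad is top-$K$ recommendation under competing content creators? *ICML*, 2023a. arXiv:2302.01971.
- F. Yao et al. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? arXiv:2306.07893, 2023b.
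- F. Yao et al. User welfare optimization in recommender systems with competing content creators. arXiv:2404.18319, 2024.
- Y. Yu. On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564, 2016.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Integrals without limits are over $\mathbb R$. Writing a difference of expectations in terms of distribution functions gives

$$
V(z')-V(z)=\int\Big(\prod_lF(t-z_l)-\prod_lF(t-z_l')\Big)dt. \tag{2}
$$

Let $p_y(a)=\int f(t-a)H_y(t)\,dt$ be the probability that the item is picked. For $a\ge0$, (2) gives

$$
G_y(a)=\int\big(F(t)-F(t-a)\big)H_y(t)\,dt=\int_0^ap_y(x)\,dx. \tag{3}
$$

In particular, $G_y(a)$ is nonnegative and is nonincreasing in each coordinate of $y$.

**Crossing principle.** Suppose $\psi\le0$ to the left of $t_1$, $\psi\ge0$ to the right of $t_1$, and $\rho$ is nondecreasing. Then $(\rho-\rho(t_1))\psi\ge0$. So if $\psi$ and $\rho\psi$ are integrable,

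$$
\int\rho\psi\ge\rho(t_1)\int\psi. \tag{4}
$$

**Lemma 4.** *Let the noise be regular.*

*(a) The function $h$ is nonincreasing. For $a\ge x$ and each $\phi\in\{h,F,f\}$, the ratio $\phi(t-a)/\phi(t-x)$ is nondecreasing in $t$.*

*(b) For $y\ge0$, the ratio $\kappa_y(a)=p_y(a)/p_0(a)$ is nondecreasing in $a$, and $U_y(a)\ge\kappa_y(a)U_0(a)$.*

**Proof.** (a) Suppose $h(t_1)<h(t_2)$ with $t_1<t_2$. Log-concavity then makes $h$ decay exponentially at $-\infty$. This contradicts $\int_{-\infty}^{t_1}h=\log F(t_1)-\log F(-\infty)=\infty$. So $h=(\log F)'$ is nonincreasing, and both $F$ and $f=hF$ are log-concave. The claim about ratios holds for every positive log-concave function.

(b) By (a), $\rho=H_y/H_0$ is nondecreasing, and it takes values in $(0,1]$. Define the probability density $q_a(t)=f(t-a)H_0(t)/p_0(a)$, so that $\kappa_y(a)=\int\rho q_a$.

For $a>x$ the ratio $q_a/q_x$ is nondecreasing. Applying (4) to $\psi=q_a-q_x$ gives $\kappa_y(a)\ge\kappa_y(x)$.

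The mean of $q_a$ is $\mu=U_0(a)/p_0(a)$. Applying (4) to $\psi(t)=(t-\mu)q_a(t)$ gives $U_y(a)/p_0(a)\ge\mu\kappa_y(a)$, which is the second claim. ∎

### A.2 Proof of Lemma 1: Earnings and Contribution

**Part (a).** Let $Y$ have distribution function $H_y$, and set
$$I_y(t)=\mathbb E(t-Y)^+=\int_{-\infty}^tH_y .$$
Since $V(a,y)=\mathbb EY+\mathbb EI_y(a+\varepsilon)$, we have

$$
G_y(a)=\int J_y(t)f(t-a)\,dt,\qquad\text{where } J_y(t)=I_y(t)-\mathbb EI_y(\varepsilon).
$$

The function $I_y$ is convex with derivative $H_y$, and $\mathbb E\varepsilon=0$. Jensen's inequality and the tangent inequality give

$$
J_y(t)\le I_y(t)-I_y(0)\le tH_y(t). \tag{5}
$$

Integrating against $f(t-a)$ gives $G_y(a)\le U_y(a)$, and $G_y(a)\ge0$ by (3).

**Part (b).** For regular noise $I_y$ is strictly convex, so the first inequality in (5) is strict. Hence $\lambda>1$.

Write $H=H_0=F^{K-1}$ and $J=J_0$. The function $J$ is strictly increasing, tends to $\infty$, and has $J(0)<0$. Let $t_0>0$ be its zero. We proceed in four steps.

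*Step 1: an inequality for powers of $F$.* Fix $t$, and for $x\ge1$ let $A(x)=\int_{-\infty}^t(F(r)/F(t))^x\,dr$. We claim that

$$
A(1)-A(K)\ge(K-1)\,h(t)\,A(1)A(K). \tag{6}
$$

For $u\ge0$ define $r(u)$ by $F(r(u))=e^{-u}F(t)$. Then $r'(u)=-1/h(r(u))$, which is nondecreasing by Lemma 4(a), so $r$ is convex. Since $\log h$ is concave and nonincreasing, $\ell(u)=\log h(r(u))$ is concave. Therefore $\ell(u)+\ell(u')\ge\ell(0)+\ell(u+u')$ for $u,u'\ge0$.

Changing variables gives $A(x)=\int_0^\infty e^{-xu-\ell(u)}du$. As $\ell\ge\ell(0)=\log h(t)$, we may differentiate under the integral. We obtain

$$
A(x)^2\le\frac1{h(t)}\int_0^\infty\!\!\int_0^\infty e^{-x(u+u')-\ell(u+u')}du\,du'
=\frac1{h(t)}\int_0^\infty ue^{-xu-\ell(u)}du=-\frac{A'(x)}{h(t)}.
$$

Thus $(1/A)'\ge h(t)$, and integrating over $[1,K]$ gives (6).

*Step 2: the ratio $J(t)/(tH(t))$ is nondecreasing for $t>t_0$.* Since $J'=H$ and $H'=(K-1)hH$, it suffices to prove

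$$
\big(1+(K-1)th(t)\big)J(t)\le tH(t). \tag{7}
$$

Let $q=F(t)$ and $Q=\int_t^\infty(1-F)$. Because the noise has mean zero,
$$t=\int_{-\infty}^tF-Q=qA(1)-Q .$$
Also $\mathbb EI_0(\varepsilon)=\int H(1-F)$. As $H$ is increasing, this gives

$$
J(t)=\int_{-\infty}^tF^K-\int_t^\infty H(1-F)\le H(t)B,\qquad\text{where } B=qA(K)-Q .
$$

Here $B>0$ because $J(t)>0$. Hence $tB\le q^2A(1)A(K)\le qA(1)A(K)$, and (6) yields

$$
(K-1)h(t)\,tB\le q\big(A(1)-A(K)\big)=t-B .
$$

So $(1+(K-1)th(t))B\le t$, which implies (7).

*Step 3: the case $y=0$.* Let $\chi(t)=\lambda J(t)-tH(t)$, so that
$$\lambda G_0(a)-U_0(a)=\int\chi(t)f(t-a)\,dt .$$
For $t\le t_0$ we have $J\le0$, and so $\chi\le J-tH<0$ by (5). By Step 2, $\chi/(tH)$ is nondecreasing on $(t_0,\infty)$. By the definition of $\lambda$, $\int\chi(t)f(t-1)\,dt=0$, so $\chi$ is positive somewhere. Thus $\chi$ changes sign once, from negative to positive.

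For $a\le1$, apply (4) with $\psi(t)=\chi(t)f(t-1)$ and the nondecreasing function $\rho(t)=-f(t-a)/f(t-1)$. This gives $U_0(a)-\lambda G_0(a)\ge0$.

*Step 4: general $y\ge0$.* By Lemma 4(b), Step 3 and (3),

$$
U_y(a)\ge\kappa_y(a)U_0(a)\ge\lambda\kappa_y(a)\int_0^ap_0(x)\,dx\ge\lambda\int_0^a\kappa_y(x)p_0(x)\,dx=\lambda G_y(a).\qquad∎
$$

### A.3 Proof of Lemmas 2 and 3: Flattening and Aggregation

**Proof of Lemma 2.** Monotonicity gives $V(v)\ge v_K+M_0$, so $\bar v\ge v_K$. Let $\bar y=(\bar v,\dots,\bar v)\in\mathbb R^{K-1}$. Shifting all scores by $\bar v$ shows that
$$V(a,\bar y)=\bar v+M_0+G_0(a-\bar v)=V(v)+G_0(a-\bar v).$$
It therefore suffices to show $V(a,y)\ge V(a,\bar y)$. By (2), this reads

$$
\int F(t-a)\Delta(t)\,dt\ge0,\qquad\text{where }\Delta(t)=F(t-\bar v)^{K-1}-H_y(t). \tag{8}
$$

Inequality (8) holds at $a=\bar v$, because $V(\bar v,y)\ge V(v_K,y)=V(v)=V(\bar v,\bar y)$.

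Taking logarithms shows that $\Delta(t)$ has the same sign as

$$
\frac1{h(t-\bar v)}\sum_l\log\frac{F(t-\bar v)}{F(t-y_l)}=\sum_l\int_{\bar v}^{y_l}\frac{h(t-x)}{h(t-\bar v)}\,dx .
$$

Each term on the right is nondecreasing in $t$, by Lemma 4(a). Indeed, if $y_l\ge\bar v$, the integrand is nondecreasing in $t$. If $y_l<\bar v$, the integrand is nonincreasing and the orientation of the integral is reversed.

If $\Delta\ge0$ everywhere, (8) is immediate. Otherwise, (8) at $a=\bar v$ forces $\Delta$ to take both signs, so it changes sign once, from negative to positive. Now (4) with $\psi(t)=F(t-\bar v)\Delta(t)$ and $\rho(t)=F(t-a)/F(t-\bar v)>0$ proves (8) for all $a\ge\bar v$. ∎

**Proof of Lemma 3.** Let $\omega(t)=F(t-1)/F(t)\in(0,1)$. By (2),
$$M_{k+1}-M_k=\int F^K\omega^k(1-\omega),$$
which is positive and strictly decreasing in $k$. Thus $M$ is concave and nondecreasing on $[0,\infty)$.

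Let $y\ge0$ and $a\in(0,1]$. By (3), $G_y(a)/G_0(a)$ is the $p_0$-weighted average of $\kappa_y$ over $[0,a]$. By Lemma 4(b), it is at most $G_y(1)/G_0(1)$. With $\theta(a)=G_0(a)/G_0(1)\in[0,1]$, this says

$$
V(a,y)\le(1-\theta(a))V(0,y)+\theta(a)V(1,y),
$$

which also holds at $a=0$. Apply this inequality to the coordinates of $z$ one at a time. For independent $\xi_l\sim\mathrm{Bernoulli}(\theta(z_l))$, we get

$$
V(z)\le\mathbb EV(\xi)=\mathbb EM\Big(\sum_l\xi_l\Big)\le M\Big(\sum_l\theta(z_l)\Big),
$$

where the last step is Jensen's inequality. ∎

### A.4 Proof of Theorem 1

Fix profiles $s,s^*$ and a user $j$. Let $v_1\ge\dots\ge v_K$ be her $K$ highest relevance scores under $s$, so that $\pi_j(s)=V(v)$. Put

$$
y=(v_1,\dots,v_{K-1}),\qquad w_i=\sigma(s_i^*,x_j),\qquad D_j(s)=\sum_{i=1}^nu_{ij}(s_i^*,s_{-i}).
$$

*Unilateral deviations.* We first record two facts that hold for any noise. By Lemma 1(a), every term of $D_j(s)$ is nonnegative.

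Next, suppose $w_i>v_K$. Then at most $K-1$ rivals have relevance at least $w_i$, so creator $i$ is certainly shown after deviating. She appears beside the $K-1$ highest scores $y^i$ of the other creators, and $y^i\le y$ coordinatewise when sorted. By (3) and $v_K\ge0$,

$$
u_{ij}(s_i^*,s_{-i})=U_{y^i}(w_i),\qquad G_{y^i}(w_i)\ge G_y(w_i)\ge V(w_i,y)-V(v). \tag{9}
$$

*A bound for one user.* Let $\bar v=V(v)-M_0\ge v_K\ge 0$ and $z_i=(w_i-\bar v)^+\in[0,1]$. If $z_i>0$, then (9), Lemma 1(b) and Lemma 2 give
$$u_{ij}(s_i^*,s_{-i})\ge\lambda G_0(z_i).$$
If $z_i=0$, the same inequality holds by nonnegativity. Since $\lambda G_0(1)=U$, summing gives
$$\sum_i\frac{G_0(z_i)}{G_0(1)}\le \frac{D_j(s)}{U}.$$

Let $\mathcal T$ be a top-$K$ set for user $j$ under $s^*$. Since $w_i\le\bar v+z_i$, we have $\pi_j(s^*)\le\bar v+V((z_i)_{i\in\mathcal T})$. Also $\pi_j(s)=\bar v+M_0$. With $\Gamma(x)=M(x)-M_0$, Lemma 3 now gives

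$$
\pi_j(s^*)-\pi_j(s)\le\Gamma\big(D_j(s)/U\big). \tag{10}
$$

*Averaging.* Let $\alpha$ satisfy each CCE inequality up to an additive error $\zeta\ge0$, and write $\overline W=\mathbb E_\alpha[W(s)]$. Summing these inequalities over creators gives $\sum_j\mathbb E_\alpha D_j(s)\le\overline W+n\zeta$.

The function $\Gamma$ is concave and nondecreasing. Averaging (10) over $j$ and $s\sim\alpha$ therefore gives

$$
W(s^*)-\overline W\le m\,\Gamma\Big(\frac{\overline W+n\zeta}{mU}\Big).
$$

Relevance is nonnegative, so $\overline W\ge mM_0$, and the argument of $\Gamma$ is at least $\tau$. Since $\Gamma(0)=0$, the ratio $\Gamma(x)/x$ is nonincreasing. Hence

$$
W(s^*)-\overline W\le\frac{\Gamma(\tau)}{\tau U}\,(\overline W+n\zeta)=\big(P(F,K)-1\big)(\overline W+n\zeta). \tag{11}
$$

Taking $\zeta=0$ proves $PoA(\mathcal G)\le P(F,K)$.

Finally, the increments of $M$ are strictly decreasing. So $\Gamma(\tau)\le\tau\Gamma(1)$, with equality exactly when $\tau\le1$. Since $\tau\Gamma(1)/M_0=1/\lambda<1$, the remaining claims follow. ∎

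## Appendix B. Proofs of Corollaries 1, 2 and 3

**Proof of Corollary 1.** We use Lemma 1 of Yao et al. (2023a). It states that under Gumbel noise a list $z$ has value $\beta\log Z$, where $Z=\sum_le^{z_l/\beta}$, and that item $l$ earns $(e^{z_l/\beta}/Z)\,\beta\log Z$. Thus

$$
M_k=\beta\log(K+kb),\qquad U=\frac{b+1}{K+b}\,\beta\log(K+b),\qquad\lambda=c(\beta,K).
$$

These give the stated value of $\tau$. We have $\tau<K$ because $K+b<K(b+1)$, and the formula for $P$ follows. Theorem 1 gives the comparison with (1). ∎

**Proof of Corollary 2.** *Gumbel noise.* Here $\tau/K\to1/(b+1)$. By Corollary 1,
$$(P-1)\log K\to\log\Big(1+\frac b{b+1}\Big)=\log(2-e^{-1/\beta}).$$

*Gaussian noise.* Divide all utilities by $\beta$. This leaves $\tau$ and $P$ unchanged, makes the noise standard normal, and gives a perfect match relevance $a=1/\beta$. Let $L=-\log F$, define $x$ by $KL(x)=1$, and put $\delta=L(x-a)$.

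We use the standard estimates $L(u)\sim f(u)/u$ as $u\to\infty$ and $M_0\sim\sqrt{2\log K}$. They give $x\sim M_0$, $\delta\to0$ and $K\delta\to\infty$. Substitute $t=x+z/x$. For each fixed $z$,

$$
KL(t)\to e^{-z},\qquad \frac{L(t-a)}\delta\to e^{-z},\qquad\frac{f(t-a)}{x\delta}\to e^{-z}.
$$

For large $K$, the following bounds justify dominated convergence below. Here $C$ and $C'$ are constants.

- The form of the Gaussian density gives $f(t-a)/(x\delta)\le Ce^{-(1-a/x)z}$ for all $z$. Integrating, and using $L\le2(1-F)$ on $[0,\infty)$, gives $L(t-a)\le C'\delta e^{-z/2}$ for $z\ge0$.
- The function $z\mapsto(K-1)L(t)$ is convex and nonnegative, and its chord slope on $[-2,-1]$ tends to $e-e^2<-2$. Hence $F(t)^{K-1}\le e^{4-2|z|}$ for $z\le0$.

First,

$$
\frac U{x\delta}=\int\Big(1+\frac z{x^2}\Big)\frac{f(t-a)}{x\delta}F(t)^{K-1}dz\to\int e^{-z}e^{-e^{-z}}dz=1 .
$$

So $\tau\delta\to1$. For $k\in\{\lfloor\tau\rfloor,\lfloor\tau\rfloor+1\}$, it follows that $k\delta\to1$ and $k/K\to0$. By (2),

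$$
x(M_k-M_0)=\int F(t)^K\Big(1-e^{-k(L(t-a)-L(t))}\Big)dz\to\int_0^\infty\frac{e^{-u}-e^{-2u}}u\,du=\log2,
$$

where $u=e^{-z}$. Therefore $P-1\sim(\log 2)/x^2\sim(\log2)/(2\log K)$. ∎

**Proof of Corollary 3.** The mixture $\alpha=\frac1T\sum_t\alpha^t$ satisfies the CCE inequalities up to $\zeta=R/T$. Divide (11) by $\overline W$ and use $\overline W\ge mM_0$. ∎

## Appendix C. Proof of Theorem 2

Choose a rational $x\in(0,\min\{\tau,K\})$ and write $x=k+p/q$ with integers $k\ge0$ and $0\le p<q$.

*The instance.* The common action set consists of a generic action $o$ and $n$ niche actions indexed by $\mathbb Z_n$. There are $m=nq$ users, indexed by $(l,r)\in\mathbb Z_n\times\{1,\dots,q\}$. User $(l,r)$ likes the niches $l+1,\dots,l+k$. If $r\le p$, she also likes niche $l+k+1$. Each user thus likes $k$ or $k+1\le K$ niches, with average $x$, and each niche is liked by exactly $mx/n$ users.

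A niche has relevance $1$ to users who like it and $0$ to all others. The generic action has a small relevance $\eta>0$ to everyone.

*The equilibrium.* Let $s=(o,\dots,o)$. Then $W(s)=m(M_0+\eta)$, and by symmetry each creator earns $m(M_0+\eta)/n$.

Suppose a creator switches to a niche. Users who do not like that niche are not shown her item, since $n-1\ge K$ rivals have relevance $\eta>0$. She therefore earns

$$
\frac{mx}n\int tf(t-1)F(t-\eta)^{K-1}dt .
$$

By dominated convergence, this tends to $mxU/n$ as $\eta\to0$. Since $x<\tau$, the limit is less than $mM_0/n$. So $s$ is a strict pure Nash equilibrium for all sufficiently small $\eta$.

*The welfare ratio.* If the creators choose the $n$ different niches, welfare is
$$m\big[(1-p/q)M_k+(p/q)M_{k+1}\big]=mM(x).$$
The ratio of optimal to equilibrium welfare is thus at least $M(x)/(M_0+\eta)$. Letting $\eta\to0$ and then $x\uparrow\min\{\tau,K\}$, this tends to $M(\tau)/M_0=P(F,K)$. ∎

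## Appendix D. Proof of Proposition 1

**Part 1.** Every profile satisfies $mM_0\le W(s)\le m(M_0+1)$, which gives the bound $1+1/M_0$.

For the bound $2$, use the notation of Appendix A.4. Let $\Phi(t)=\prod_{l\le K}F(t-v_l)$. For $i\in\mathcal T$, let
$$r_i(t)=\frac{F(t-\max\{w_i,v_K\})}{F(t-v_K)}\in[0,1],$$
with $0/0=1$. Then

$$
\prod_{i\in\mathcal T}F(t-w_i)\ge F(t-v_K)^K\prod_{i\in\mathcal T}r_i\ge\Phi\prod_{i\in\mathcal T}r_i\ge\Phi\cdot\Big(1-\sum_{i\in\mathcal T}(1-r_i)\Big).
$$

By (2), (9) and Lemma 1(a),

$$
\pi_j(s^*)-\pi_j(s)\le\sum_{i\in\mathcal T}\int\Phi\,(1-r_i)=\sum_{i\in\mathcal T:\,w_i>v_K}\big(V(w_i,y)-V(v)\big)\le D_j(s).
$$

Summing over users and averaging over a CCE gives $W(s^*)-\overline W\le\overline W$.

**Part 2.** If the noise is unbounded above, then $M_0\to\infty$ by monotone convergence, and Part 1 applies.

Otherwise, let $\bar\varepsilon\in(0,\infty)$ be the essential supremum of the noise. Then $M_0\le\bar\varepsilon$, $U\le1+\bar\varepsilon$, and $M_1-M_0\ge\mathbb E(1+\varepsilon-\bar\varepsilon)^+>0$. By Theorem 2,

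$$
\sup_{\mathcal G}PoA(\mathcal G)\ge\frac{M(\min\{\tau,1\})}{M_0}=1+\frac{M_1-M_0}{\max\{U,M_0\}}\ge1+\frac{\mathbb E(1+\varepsilon-\bar\varepsilon)^+}{1+\bar\varepsilon}.
$$

The right side exceeds $1$ and does not depend on $K$.

**Part 3.** Let $K=2$. Let $\varepsilon$ be $\pm0.45$ with equal probability, plus an independent uniform variable on $[-0.01,0.01]$. Then $M_0=0.225+0.01/6$. An item of relevance $1$ always beats one of relevance $0$, so $U=M_1=1$ and $\tau<1$. Thus $P(F,2)=2-M_0<1.78$.

Now run the construction of Appendix C with relevance $0.8$ in place of $1$. Such an item beats an irrelevant rival unless its own noise is negative and the rival's is positive. The quantities $U$ and $M_1$ are therefore replaced by

$$
U'=\tfrac12(1.25)+\tfrac14(0.35)=0.7125,\qquad M_1'=U'+\tfrac14(0.45)=0.825 .
$$

Since $M_0/U'<1$, the welfare ratio approaches $1+(M_1'-M_0)/U'>1.83$. ∎
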